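\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon_d}

\title{The Exact Gain of Geometry-Preserving Encoders\\ Over Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent generative models run a diffusion on the codes produced by an encoder, and recent work trains this encoder to preserve pairwise distances. An untrained Gaussian matrix also preserves distances, in mean square. In this paper, we determine how much more a trained encoder can transmit through a noisy latent space. Let $k\le\gamma d$ with $\gamma<1$. We prove that a Gaussian projection to $\R^d$ carries as much information as every $1$-Lipschitz encoder into $\R^k$, once its noise variance is divided by any factor above $\kappa(\gamma)=e(1-\gamma)^{(1-\gamma)/\gamma}$. This holds for every compactly supported data distribution and every noise level, with an error that is exponentially small in $d$ and depends on neither. The constant is sharp, even if the Gaussian matrix is replaced by the best linear encoder for the data. Training and nonlinearity together are therefore worth at most a factor $e$, or $4.35$ dB. We also derive comparisons for the optimal reconstruction losses.
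\end{abstract}

\section{Introduction}

A latent diffusion model \cite{rombach} has two stages. An encoder compresses the data to a low-dimensional code, and a diffusion model is trained on Gaussian perturbations of that code. At each noise level, the rest of the system can use only what the perturbed code retains about the data.

Lee, O'Neill, Zou, Calder and Lerman \cite{gpe} proposed to train the encoder on its own, so that it preserves the pairwise distances of the data. Their theory is stated for bi-Lipschitz and weakly bi-Lipschitz maps, and their training objective matches the logarithmic cost $\log(1+\|x-x'\|^2)$ between the data space and the latent space. Two kinds of encoder appear in that work. The experiments use trained nonlinear networks, while the existence theorem uses a random linear map.

This raises the question of what training can gain. A nonlinear encoder can unfold each part of the data in a different way, and it can spend its coordinates wherever the distribution needs them. A random matrix can do neither. One might expect the gap to grow with the complexity of the data, the ambient dimension, or the precision of the code.

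We show that it grows with none of them. Measured by the noise variance that a code can tolerate while carrying a given amount of information, the largest possible gain is an explicit function of the ratio of the two latent dimensions.

The paper makes the following contributions.
\begin{itemize}
\item We prove that no $1$-Lipschitz encoder into $\R^k$, $k\le\gamma d$, outperforms a Gaussian projection into $\R^d$ by more than the factor $\kappa(\gamma)<e$, up to exponentially few nats (Theorem~\ref{thm:main}). We assume no manifold structure, density, independence or smoothness.
\item We show that $\kappa(\gamma)$ is exact. On suitable data, a nearly isometric nonlinear encoder gains this factor over \emph{every} linear encoder (Theorem~\ref{thm:sharp}).
\item We compare optimal decoders. The random encoder matches the log-likelihood loss of any geometry-preserving encoder after the same change of noise level (Corollary~\ref{cor:nll}). It matches the quadratic loss up to constants (Theorem~\ref{thm:rec}).
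\end{itemize}
The main tool is an exponential moment bound for the distance between two posterior samples in Gaussian noise, valid for every bounded prior (Lemma~\ref{lem:replica}).

\subsection{Related works}

\subsubsection{Geometry preservation and diffusion}
Gu et al.\ \cite{gu} bound the effect of bi-Lipschitz and nearly isometric encoders on Fisher information and its dissipation rate, under regularity assumptions. The result closest to ours is the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite[Theorem 1.7]{al}. It states that $h(T(X)+\sigma Z)\le h(X+\sigma Z)$ for every $1$-Lipschitz map $T:\R^n\to\R^n$, where $Z$ is standard Gaussian and $h$ is differential entropy. Thus an encoder carries less information than the whole data vector. We show that a random projection of the data, of dimension comparable to that of the code, already dominates the encoder. For bounded data, their theorem is the limit $\gamma\to0$ of ours.

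\subsubsection{Random projections and compressed sensing}
Guarantees of Johnson--Lindenstrauss type \cite{jl} require a dimension that depends on the number of points, on the volume and reach of a manifold \cite{bw}, or on the Lipschitz constant of a generator \cite{bora}. For general priors, posterior sampling from Gaussian measurements succeeds with a number of measurements governed by covering numbers \cite{jalal,adcock}. These results do not compare against nonlinear encoders. Wu and Verd\'u \cite{wv} do so for i.i.d.\ discrete--continuous sources: they show that optimal nonlinear encoders and random linear ones have the same threshold for stable recovery. For i.i.d.\ sources, the information in a Gaussian projection is known up to $o(d)$ at a fixed noise level \cite{rp,bmdk}; see \cite{reeves} for proposed extensions. Our comparison does not compute either side. This is what allows an exponentially small error that is uniform in the data and the noise.

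\subsubsection{Origins of the methods}
Gaussian integration by parts with exchangeable posterior samples is standard for random linear models \cite{km,bmdk}. In particular, identity \eqref{eq:sum} below is a finite-size form of the relation between measurement error and signal error in \cite{bmdk}. Interpolating between $T(X)$ and $X$ in a larger space is a classical device for Kneser--Poulsen problems, also used in \cite{al}. Lemma~\ref{lem:replica} plays the role that Talagrand's positivity principle \cite{talagrand} plays for spin glasses. Section~\ref{sec:log} adapts the energy method for projections \cite{mattila}, pairwise bounds for the entropy of mixtures \cite{kt}, and the usual argument for posterior contraction \cite{ggv}.

\subsection{Structure of the paper}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the comparison and its sharpness. Section~\ref{sec:theory} develops the properties of the random encoder and proves the comparison. Section~\ref{sec:lgm} applies it to the decoder of a latent generative model, and Section~\ref{sec:conclusion} concludes. The sharpness construction is in the appendix.

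\section{Notation}\label{sec:notation}
Let $\M\subset\R^D$ be any compact set, let $\mu\in\mathbb P(\M)$, and let $X\sim\mu$. The letter $Z$ denotes standard Gaussian noise independent of $X$. Logarithms are natural. For a bounded Borel encoder $T:\M\to\R^k$ and an inverse noise variance $t>0$, set
\[
I_T(t)=I\bigl(X;\sqrt t\,T(X)+Z\bigr),\qquad
L_T(t)=\inf_S\E\bigl\|S\bigl(\sqrt t\,T(X)+Z\bigr)-X\bigr\|^2 ,
\]
where $S$ ranges over Borel decoders. We write $I_T(t;\nu)$ when $X$ has law $\nu$. The function $I_T$ is nondecreasing and concave, and $2I_T'(t)$ is the minimum mean-square error for estimating $T(X)$ from its noisy version \cite{gsv}. Hence $2I_T(t)$ is also the integrated loss of the optimal latent denoiser.

An encoder may be random and independent of $X$. In that case it is known to the decoder, and $I_T$ and $L_T$ are averaged over it. The \emph{random encoder} is
\[
A=G/\sqrt d,\qquad G\in\R^{d\times D}\text{ with independent }\mathcal N(0,1)\text{ entries}.
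\]
It satisfies $\E\|Ax-Ax'\|^2=\|x-x'\|^2$.

\section{Trained and Random Encoders}\label{sec:main}
An encoder can defeat any noise by magnifying its output, so a comparison needs a normalization. Geometry preservation supplies one.

\begin{definition}
A Borel map $T:\M\to\R^k$ is \emph{non-expansive with slack $w\ge0$} if
\[
\|T(x)-T(x')\|^2\le\|x-x'\|^2+w\qquad\text{for all }x,x'\in\M .
\]
\end{definition}

Following \cite{gpe}, call $T$ \emph{$\alpha$-geometry-preserving} if $\|T(x)-T(x')\|/\|x-x'\|\in[\alpha^{-1},\alpha]$ for all $x\ne x'$. Call it \emph{weakly $\alpha$-bi-Lipschitz on $\M^2$} if $(1+\|T(x)-T(x')\|^2)/(1+\|x-x'\|^2)\in[\alpha^{-2},\alpha^2]$ for all $x,x'$. Then $T/\alpha$ is non-expansive, with slack $0$ in the first case and $1-\alpha^{-2}$ in the second.

For $0<\gamma\le1$ define
\[
\kappa(\gamma)=\exp\Bigl(-\frac1\gamma\int_0^\gamma\log(1-x)\,dx\Bigr)=e\,(1-\gamma)^{(1-\gamma)/\gamma}.
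\]
This function increases from $\kappa(0+)=1$ through $\kappa(1/2)=e/2$ to $\kappa(1)=e$.

\begin{theorem}[Upper bound on the gain]\label{thm:main}
Let $0<\gamma<1$ and $\lambda>\kappa(\gamma)$. There exist $\omega>0$ and $d_0$, depending only on $\gamma$ and $\lambda$, with the following property. Let $d\ge d_0$ and $k\le\gamma d$. For every $D$, every compact $\M\subset\R^D$, every $\mu\in\mathbb P(\M)$, every $T:\M\to\R^k$ that is non-expansive with slack $w$, and every $t>0$,
\begin{equation}\label{eq:main}
I_T(t)\le I_A(\lambda t)+\tfrac12\lambda tw+e^{-\omega d}.
\end{equation}
The same holds for $\gamma=1$ in the range $t\diam(\M)^2\le\Delta d$, with $\omega$ and $d_0$ depending also on $\Delta$.
\end{theorem}

In words, doubling the latent dimension and lowering the noise by $1.34$ dB lets an untrained matrix match any $1$-Lipschitz encoder, for large $d$. The next theorem shows that the factor cannot be reduced, even by fitting the matrix to the data.

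\begin{theorem}[Sharpness against all linear encoders]\label{thm:sharp}
Let $0<\gamma\le1$, $0<\lambda<\kappa(\gamma)$ and $\alpha>1$. For all large $d$ and $k=\lfloor\gamma d\rfloor$, there exist a distribution $\mu$ on a finite union $\M$ of $k$-dimensional discs, a $1$-Lipschitz and $\alpha$-geometry-preserving encoder $T:\M\to\R^k$, and $t>0$ such that
\[
I_T(t)\ge I_B(\lambda t)+\frac k4\log\frac{\kappa(\gamma)}{\lambda}
\]
for every deterministic or random linear map $B$ into $\R^d$ with $\E\|B(x-x')\|^2\le\|x-x'\|^2$ on $\M^2$.
\end{theorem}

\begin{remark}
The last term of \eqref{eq:main} cannot be dropped. Let $\mu$ be uniform on two points at distance one, and let $T$ be an isometry. Then $\log2-I_T(t)$ decays exponentially in $t$. However, $A$ brings the two points within $t^{-1/2}$ of each other with probability of order $t^{-d/2}$, so $\log 2-I_A(\lambda t)$ decays only polynomially.
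\end{remark}

The restriction on $t$ when $\gamma=1$ is also necessary.

\begin{example}
Let $k=d\ge2$, and index the standard basis $(e_v)$ of $\R^{2^d}$ by $v\in\{0,1\}^d$. Let $X=\sum_{j\ge1}2^{-j}e_{v_j}$ with independent uniform digits $v_j$. The linear map $e_v\mapsto v$ sends $X$ to the uniform distribution on the unit cube. A multiple $T$ of this map is therefore $1$-Lipschitz, with $I_T(t)\ge\frac d2\log t-O(1)$.

The support of $X$ is self-similar of dimension $d$, satisfies the open set condition, and lies in no $d$-plane. It thus has finite $d$-dimensional Hausdorff measure and is purely unrectifiable \cite{mattila82}. By the Besicovitch--Federer theorem \cite[Chapter 18]{mattila}, its image under $A$ is almost surely Lebesgue null. Hence $h(AX+Z/\sqrt t\mid A)$ decreases to $-\infty$, and $I_T(t)-I_A(\lambda t)\to\infty$ as $t\to\infty$ for every $\lambda$.
\end{example}

\section{Theoretical properties of the random encoder}\label{sec:theory}
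In this section, we prove Theorem~\ref{thm:main}. Multiplying the data and the codes by $\sqrt{t/d}$ turns the slack into $tw/d$ and reduces the theorem to the case
\[
t=d ,
\]
which we assume throughout the section. The task is then to compare $\sqrt d\,T(X)+Z$ with $\sqrt\lambda\,GX+Z$.

We deform the first observation into the second along a path on which the information almost increases. This works when a random projection locates $X$ within a bounded distance (Section~\ref{sec:path}). The logarithmic cost then shows that, on the rest of the data, the random encoder wins by a wide margin (Section~\ref{sec:log}).

\subsection{Distance between two posterior samples}
Suppose a signal is observed in standard Gaussian noise in $\R^d$. The triangle inequality places two posterior samples within squared distance about $4d$ of each other. We need the sharp value $2d$, with exponentially high probability.

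\begin{lemma}\label{lem:replica}
Let $\xi$ be a bounded random vector, and let $V$ be $\xi$ plus independent $\mathcal N(0,\Sigma)$ noise, where $\Sigma\succ0$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $V$. For $0<\theta<1/\|\Sigma\|$,
\begin{equation}\label{eq:mgf}
\E\exp\bigl(\theta\|\xi-\xi'\|^2/8\bigr)\le\det(I-\theta\Sigma)^{-1/4}.
\end{equation}
Consequently, for $m\ge\tr\Sigma$ and $0<\tau\le1$,
\begin{equation}\label{eq:tail}
\Pr\bigl(\|\xi-\xi'\|^2>2(1+\tau)m\bigr)\le\exp\bigl(-\tau^2m/(32\|\Sigma\|)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $\xi$, and let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. Define $\Gamma\succ0$ by $(\Sigma+\Gamma)^{-1}=\Sigma^{-1}-\theta I$, and set
\[
p=\nu*\phi_\Sigma,\qquad q=\nu*\phi_{\Sigma+\Gamma},\qquad f=(1/q)*\phi_{\Gamma/2},
\]
\[
\ell(y)=\frac{\phi_{2(\Sigma+\Gamma)}(y)}{\phi_{2\Sigma}(y)}=\det(I-\theta\Sigma)^{1/2}e^{\theta\|y\|^2/4}.
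\]
Jensen's inequality gives $1/f\le q*\phi_{\Gamma/2}$. Therefore $\E[1/(pf)(V)]=\int1/f\le1$.

The law of $(\xi,\xi',V)$ is $\nu(dx)\nu(dx')\,\phi_\Sigma(v-x)\phi_\Sigma(v-x')\,dv/p(v)$, and
\[
\phi_\Sigma(v-x)\phi_\Sigma(v-x')=\phi_{2\Sigma}(x-x')\,\phi_{\Sigma/2}\bigl(v-\tfrac{x+x'}2\bigr).
\]
We use this factorization first for $\Sigma$ and then for $\Sigma+\Gamma$:
\begin{align*}
\E\bigl[\ell(\xi-\xi')\,(pf)(V)\bigr]
&=\iint\phi_{2(\Sigma+\Gamma)}(x-x')\int\frac{\phi_{(\Sigma+\Gamma)/2}\bigl(v-\frac{x+x'}2\bigr)}{q(v)}\,dv\,d\nu(x)\,d\nu(x')\\
&=\int\frac{q(v)^2}{q(v)}\,dv=1 .
\end{align*}
The Cauchy--Schwarz inequality now gives $\E\sqrt{\ell(\xi-\xi')}\le1$, which is \eqref{eq:mgf}.

For \eqref{eq:tail}, take $\theta=\tau/(4\|\Sigma\|)$. Then $-\log\det(I-\theta\Sigma)\le\theta m/(1-\tau/4)\le\theta m(1+\tau/2)$, and Markov's inequality bounds the probability by $e^{-\theta m\tau/8}$.
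\end{proof}

The lemma remains valid when further observations with independent noise are available, since we may condition on them first.

\subsection{Variations of the information}
Let $G_1\in\R^{d\times k}$ and $G_2,G_3\in\R^{d\times D}$ be independent standard Gaussian matrices. For $a,b,c,s\ge0$, consider three observations with independent standard Gaussian noises:
\[
Y=\sqrt{ad}\,T(X)+Z_Y,\qquad V=\Phi(X)+Z,\qquad W=\sqrt s\,G_3X+Z_W,
\]
where $\Phi(x)=\sqrt b\,G_1T(x)+\sqrt c\,G_2x$. Define
\[
F(a,b,c,s)=I(X;Y,V,W\mid G_1,G_2,G_3).
\]
Thus $F(1,0,0,0)=I_T(d)$ and $F(0,0,c,0)=I_A(cd)$.

Let $X',X''$ be independent samples from the posterior given the matrices and the observations. Each has its own residuals, such as $Z'=V-\Phi(X')$ and $Z_W'=W-\sqrt s\,G_3X'$. The points $X,X',X''$ are conditionally i.i.d., so they may be permuted in any expectation. In particular, all the residuals are standard Gaussian. Put
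\[
R=\|X-X'\|^2,\qquad R_T=\|T(X)-T(X')\|^2,
\]
\[
Q=\frac{\langle Z,Z'\rangle}d,\qquad Q_W=\frac{\langle Z_W,Z_W'\rangle}d,\qquad N=\frac{\|Z-Z'\|^2}d .
\]

\begin{lemma}\label{lem:var}
The function $F$ is continuous, and it is continuously differentiable in those parameters that are positive, with
\[
\partial_aF=\tfrac d4\E R_T,\qquad\partial_bF=\tfrac d4\E[R_TQ],\qquad\partial_cF=\tfrac d4\E[RQ],\qquad\partial_sF=\tfrac d4\E[RQ_W].
\]
Moreover,
\begin{equation}\label{eq:sum}
\E[(bR_T+cR)\,Q]=\E N .
\end{equation}
\end{lemma}

\begin{proof}
Let $H(x')$ be $\frac12\|Z+\Phi(X)-\Phi(x')\|^2$ plus the analogous terms for $Y$ and $W$. The posterior is proportional to $e^{-H}\mu$, and $F=-\E\log\int e^{-H}d\mu$ up to an additive constant. Since $\M$ and $T$ are bounded, $F$ is continuous and we may differentiate under the expectation. Along a variation $\dot\Phi$ of $\Phi$, write $\Xi=\dot\Phi(X)-\dot\Phi(X')$. Exchanging $X$ and $X'$ gives
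\begin{equation}\label{eq:dot}
\dot F=\E\langle Z',\Xi\rangle=-\E\langle Z,\Xi\rangle=\tfrac12\E\langle Z'-Z,\Xi\rangle .
\end{equation}
The choice $\dot\Phi=\Phi/2$ has $\Xi=(Z'-Z)/2$, so $b\,\partial_bF+c\,\partial_cF=\frac d4\E N$. The same computation for $Y$ gives $\partial_aF$.

By \eqref{eq:dot}, $\partial_cF=-\E\langle Z,G_2(X-X')\rangle/(2\sqrt c)$. We integrate by parts in $G_2$, keeping $X$, the noises and the other matrices fixed. Since $\nabla_{G_2}H(X')=\sqrt c\,Z'(X-X')^\top$, this yields
\[
\partial_cF=\tfrac12\E\Bigl[\|X-X'\|^2\langle Z,Z'\rangle-\langle X-X',X-X''\rangle\langle Z,Z''\rangle\Bigr].
\]
Averaged with its image under the exchange of $X$ and $X''$, the second product becomes $\frac12\|X-X''\|^2\langle Z,Z''\rangle$. Hence $\partial_cF=\frac d4\E[RQ]$. The formulas for $\partial_bF$ and $\partial_sF$ follow in the same way, and \eqref{eq:sum} follows from the formula for $b\,\partial_bF+c\,\partial_cF$.
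\end{proof}

If $R_T\le R$ and $Q\ge0$, the lemma shows that trading $b$ for $c$ increases the information. Lemma~\ref{lem:replica} ensures that $Q$ is almost nonnegative.

\subsection{Comparison for localized data}\label{sec:path}

\begin{definition}
Let $\rho:(0,1]\to[1,\infty)$. A distribution $\mu$ is \emph{$\rho$-localized} if, for each $s\in(0,1]$, there is a possibly randomized estimator $\widetilde X$, computed from $(G,\sqrt s\,GX+Z)$, such that
\begin{equation}\label{eq:loc}
\Pr\bigl(\|X-\widetilde X\|^2>r\bigr)\le\bigl(\rho(s)/r\bigr)^{d/\rho(s)}\qquad\text{for all }r\ge\rho(s).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:path}
Let $0<\gamma\le1$, $\lambda>\kappa(\gamma)$ and $k\le\gamma d$. Suppose that $\mu$ is $\rho$-localized and that $T:\M\to\R^k$ is non-expansive with slack $w$. Then
\[
I_T(d)\le I_A(\lambda d)+\tfrac12\lambda dw+e^{-\omega d}\qquad\text{for }d\ge d_0,
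\]
where $\omega>0$ and $d_0$ depend only on $\gamma$, $\lambda$ and $\rho$.
\end{proposition}

\begin{proof}
Pad $T$ with zeros so that $k=\lfloor\gamma d\rfloor$, and write $\kappa=\kappa(\gamma)$. Choose $\delta\in(0,1]$ so that $\lambda_1=(1+\delta)\kappa$ and $\lambda_2=e^\delta\lambda_1$ satisfy $\lambda_2+\delta\le\lambda$. Set $s_0=\delta/(6+24\lambda\rho(1))$. Then choose $\tau\in(0,\frac12]$ so that
\begin{equation}\label{eq:tau}
\Bigl(\frac{(1+\tau)^2}{1-\tau}-1\Bigr)\Bigl(1+\frac\lambda{s_0}\Bigr)\le\delta,\qquad16\tau\lambda\rho(s_0)\le\delta .
\end{equation}
We write $\eps$ for any quantity bounded by $e^{-\omega d}$ for $d\ge d_0$, uniformly along the paths below. Here $\omega$ and $d_0$ are as in the statement and may change from line to line. An event is \emph{typical} if it fails with probability $\eps$.

Let $\zeta=(\|Z\|^2+\|Z'\|^2)/(2d)-1$, so that
\begin{equation}\label{eq:Q}
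1+\zeta=Q+N/2 .
\end{equation}
Because the residuals are Gaussian, $|\zeta|\le\tau$ and $|Q_W|\le2$ are typical, and $\zeta,Q,Q_W,N$ have bounded fourth moments.

For any estimator $\widetilde X$, we have $R\le2\|X-\widetilde X\|^2+2\|X'-\widetilde X\|^2$, and the two terms have the same law. If $s=s_0$, we apply \eqref{eq:loc} to $W$ and find that $R\le8\rho(s_0)$ is typical. If $b=0$ and $c\ge1$, we add noise to $V$ to reach $c=1$, and find that $R\le8\rho(1)$ is typical. In both cases \eqref{eq:loc} also bounds $\E R^4$ for large $d$. By H\"older's inequality, an atypical event contributes only $\eps$ to the expectation of a product of two variables with bounded fourth moments.

\medskip\noindent\emph{Step 1: replace the code by a random projection of the code.} We show that
\begin{equation}\label{eq:step1}
F(1,0,0,s_0)\le F(s_0,\lambda_1,0,s_0)+\eps .
\end{equation}
Let $\mathrm{MP}$ be the Marchenko--Pastur law, the limiting spectral distribution of $G_1^\top G_1/d$. Define
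\[
\Psi(a,b)=\gamma\int\log(a+bx)\,d\mathrm{MP}(x),\qquad u(a,b)=\partial_a\Psi=\gamma\int\frac{d\mathrm{MP}(x)}{a+bx}.
\]
We use two standard facts about this law \cite{bs}, namely its Stieltjes transform equation and its logarithmic mean:
\[
u\Bigl(a+\frac b{1+bu}\Bigr)=\gamma,\qquad\int\log x\,d\mathrm{MP}(x)=-\log\kappa .
\]
Since $a\,\partial_a\Psi+b\,\partial_b\Psi=\gamma$, the first gives $\partial_b\Psi=u/(1+bu)$. The second gives $\Psi(0,\kappa)=0$. For $0<a\le1$, the equation $\Psi(a,b)=0$ therefore has a unique solution $b_*(a)\in[0,\kappa)$, with $b_*(1)=0$ and $-b_*'=1+b_*u(a,b_*)$.

We follow the path $b=(1+\delta)b_*(a)$ for $s_0\le a\le1$, with $c=0$ and $s=s_0$. Write $u=u(a,b)$. Since $u$ decreases in $b$ and $\mathrm{MP}$ has mean one,
\begin{equation}\label{eq:slope}
-b'\ge1+bu+\delta,\qquad\frac\gamma{1+\lambda}\le u\le\frac1{s_0}.
\end{equation}
Given $G_1$, the pair $(Y,V)$ is equivalent to one observation of $T(X)$ in Gaussian noise with covariance $\Sigma=(ad\,I+b\,G_1^\top G_1)^{-1}$. We have $\|\Sigma\|\le1/(s_0d)$. By the Marchenko--Pastur theorem and equicontinuity, $\E\tr\Sigma\to u$ uniformly along the path. As a function of the singular values of $G_1$, and hence of $G_1$ in the Frobenius norm, $\tr\Sigma$ is $O(1/d)$-Lipschitz. Gaussian concentration shows that $\tr\Sigma\le(1+\tau)u$ is typical. By Lemma~\ref{lem:replica}, so is $R_T\le2(1+\tau)^2u$.

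The variable $R_T=\|Z_Y-Z_Y'\|^2/(ad)$ has a bounded fourth moment. Multiplying \eqref{eq:Q} by $R_T$ and then using \eqref{eq:sum}, we obtain
\[
(1-\tau)\E R_T\le\E[R_TQ]+(1+\tau)^2u\,\E N+\eps=\bigl(1+(1+\tau)^2bu\bigr)\E[R_TQ]+\eps .
\]
Here $\E[R_TQ]=\E N/b\ge0$. By Lemma~\ref{lem:var}, \eqref{eq:tau} and \eqref{eq:slope}, it follows that $\partial_aF+b'\partial_bF\le\eps$. We integrate over $a\in[s_0,1]$, and then use $b(s_0)\le\lambda_1$ and $\partial_bF\ge0$. This proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: replace the projected code by the projected data.} Keep $a=s=s_0$ and take $(b,c)=\lambda_1e^{\delta\theta}(1-\theta,\theta)$ for $0\le\theta\le1$. Lemma~\ref{lem:var} gives
\[
\frac4d\frac{dF}{d\theta}=\lambda_1e^{\delta\theta}\,\E[(R-R_T)Q]+\delta\,\E N .
\]
Let $Q_-=\max(-Q,0)$. Since $0\le R_T\le R+w$, we have $(R-R_T)Q\ge-RQ_--w|Q|$. Also $\E|Q|\le1$.

Lemma~\ref{lem:replica}, applied to $\xi=\Phi(X)$ and $\Sigma=I_d$, shows that $N\le2(1+\tau)$ is typical. When this holds and $|\zeta|\le\tau$, identity \eqref{eq:Q} gives $Q\ge-2\tau$, and it shows that $Q<0$ forces $N\ge1$. Thus $Q_-\le2\tau N$ is typical. By \eqref{eq:tau},
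\[
\lambda\,\E[RQ_-]\le16\tau\lambda\rho(s_0)\,\E N+\eps\le\delta\,\E N+\eps .
\]
Integrating over $\theta$, we conclude that
\begin{equation}\label{eq:step2}
F(s_0,\lambda_1,0,s_0)\le F(s_0,0,\lambda_2,s_0)+\tfrac14\lambda dw+\eps .
\end{equation}

\medskip\noindent\emph{Step 3: remove the two weak observations.} Suppose that $b=0$ and $1\le c\le\lambda$. Multiplying \eqref{eq:Q} by $R$ gives $\frac12\E R\le\E[RQ]+4\rho(1)\E N+\eps$. Since $\E N=c\,\E[RQ]$,
\begin{equation}\label{eq:R}
\E R\le\bigl(2+8\lambda\rho(1)\bigr)\E[RQ]+\eps .
\end{equation}
Take $a=s=(1-\theta)s_0$ and $c=\lambda_2+\delta\theta$. By \eqref{eq:R} and the choice of $s_0$,
\[
\frac4d\frac{dF}{d\theta}=\delta\,\E[RQ]-s_0\E[R_T+RQ_W]\ge\delta\,\E[RQ]-3s_0\E R-s_0w-\eps\ge-w-\eps .
\]
Hence $F(s_0,0,\lambda_2,s_0)\le I_A(\lambda d)+\frac14dw+\eps$. Combining this with \eqref{eq:step1}, \eqref{eq:step2} and $I_T(d)\le F(1,0,0,s_0)$ completes the proof.
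\end{proof}

\subsection{The logarithmic cost and localization}\label{sec:log}
To treat arbitrary data we use the logarithmic cost of \cite{gpe}. Define
\[
\Lambda_n(x)=-\log\int\exp\Bigl(-\frac n2\log\bigl(1+\|x-x'\|^2\bigr)\Bigr)d\mu(x').
\]
This quantity bounds the information of both encoders to within $O(d)$, however large the data set is.

\begin{lemma}\label{lem:crude}
Let $k+2\le d$, and let $T:\M\to\R^k$ be non-expansive with slack $w$. Let $\nu$ be $\mu$ conditioned on a set of measure $p>0$. Then
\[
I_T(d;\nu)\le\int\Lambda_{k+2}\,d\nu+\frac{3d}2+\frac{dw}4,\qquad
I_A(d;\nu)\ge\int\Lambda_d\,d\nu-\frac d2-\log\frac1p .
\]
\end{lemma}

\begin{proof}
The integral $C=\int_{\R^k}(1+\|y\|^2/d)^{-(k+2)/2}dy$ equals $(\pi d)^{k/2}/\Gamma(k/2+1)$, the volume of the ball of radius $\sqrt d$. Bounding the standard Gaussian density from below on that ball gives $C\le(2\pi)^{k/2}e^{d/2}$. Thus $\log C\le h(Z)+d/2$. Consider the probability density
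\[
q(y)=C^{-1}\int\bigl(1+\|y-\sqrt d\,T(x')\|^2/d\bigr)^{-(k+2)/2}d\mu(x').
\]
For $X\sim\nu$ and $Y=\sqrt d\,T(X)+Z$, we have
\[
1+\|Y-\sqrt d\,T(x')\|^2/d\le\bigl(2+2\|Z\|^2/d+2w\bigr)\bigl(1+\|X-x'\|^2\bigr).
\]
By Gibbs' and Jensen's inequalities,
\[
I_T(d;\nu)\le-\E\log q(Y)-h(Z)\le\int\Lambda_{k+2}\,d\nu+\frac d2+\frac d2\log(4+2w),
\]
which implies the first bound. For the second, write
\[
I_A(d;\nu)=-\frac d2-\E\log\int e^{-\|Z+G(X-x')\|^2/2}\,d\nu(x').
\]
Use $\nu\le\mu/p$, Jensen's inequality in $(G,Z)$, and $\E e^{-\|Z+Gy\|^2/2}=(2+\|y\|^2)^{-d/2}$.
\end{proof}

So the random encoder wins wherever $\Lambda_d$ is much larger than $\Lambda_{k+2}$. The next lemma will show that the remaining points are localized.

\begin{lemma}\label{lem:loc}
Let $0<\eta<1$, $K\ge1$ and $n\le(1-\eta)d$, and let $\pi$ be a nonzero finite measure on $\M$. Suppose that $\nu$-almost every $x$ satisfies
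\begin{equation}\label{eq:growth}
\int\bigl(1+\|x-x'\|^2\bigr)^{-n/2}d\pi(x')\le K^d\,\pi(B_x),\qquad B_x=\{x':\|x-x'\|^2\le K\}.
\end{equation}
Then $\nu$ is $\rho$-localized for a function $\rho$ depending only on $K$ and $\eta$.
\end{lemma}

\begin{proof}
Fix $s\in(0,1]$ and condition on $X=x$. Draw $\widetilde X$ from the measure proportional to $\ell\,\pi$, where $\ell(x')=\exp(-\|Z+\sqrt s\,G(x-x')\|^2/2)$. This weight depends only on the observation and on $x'$. Let $U_r$ be the integral of $\ell$ against $\pi$ over $\{\|x-x'\|^2>r\}$, and let $U$ be its integral over $\M$. Since $\E\ell(x')\le s^{-d/2}(1+\|x-x'\|^2)^{-d/2}$, condition \eqref{eq:growth} gives
\[
\E U_r\le s^{-d/2}r^{-\eta d/2}K^d\pi(B_x).
\]
Set $\vartheta=1/(4+4K)$. For $x'\in B_x$ we have $\E\ell(x')^{-2\vartheta}\le2^{d/2}$. Restricting $U$ to $B_x$ and applying Jensen's inequality gives $\E U^{-2\vartheta}\le2^{d/2}\pi(B_x)^{-2\vartheta}$. Since $U_r/U\le1$,
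\[
\Pr\bigl(\|x-\widetilde X\|^2>r\bigr)\le\E(U_r/U)^\vartheta\le(\E U_r)^\vartheta(\E U^{-2\vartheta})^{1/2}\le(r_1/r)^{\vartheta\eta d/2},
\]
where $r_1$ depends only on $s$, $K$ and $\eta$. Take $\rho(s)=\max\{r_1,2/(\vartheta\eta)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
If $\gamma=1$, the rescaled data satisfy $\diam(\M)^2\le\Delta$. A constant estimator shows that $\mu$ is $\rho$-localized with $\rho=\max(1,\Delta)$, and Proposition~\ref{prop:path} applies.

Now let $\gamma<1$ and $\eta=(1-\gamma)/2$. Take $d\ge2/\eta$, so that $n=k+2\le(1-\eta)d$. Split the data into
\[
\M_0=\{x:\Lambda_d(x)-\Lambda_n(x)\le5d\},\qquad\M_1=\M\setminus\M_0 .
\]Let $p_i=\mu(\M_i)$, and let $\mu_i$ be $\mu$ conditioned on $\M_i$; a part of mass zero is omitted. Write
\[
g(\nu)=I_T(d;\nu)-I_A(\lambda d;\nu)-\tfrac12\lambda dw .
\]
Revealing the part that contains $X$ lowers each mutual information by an amount between $0$ and the entropy of $(p_0,p_1)$. This entropy is at most $p_1(1+\log(1/p_1))$, so
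\begin{equation}\label{eq:split}
g(\mu)\le p_0\,g(\mu_0)+p_1\bigl(g(\mu_1)+1+\log(1/p_1)\bigr).
\end{equation}

Since $\lambda\ge1$, Lemma~\ref{lem:crude} gives $g(\mu_1)\le-3d+\log(1/p_1)$. The last term in \eqref{eq:split} is therefore at most
\[
\max_{0<p\le1}2p\bigl(\log(1/p)-d\bigr)=2e^{-d-1}.
\]

It remains to bound $g(\mu_0)$. Put $K=e^{12/\eta}$. For $x\in\M_0$, splitting the integral that defines $\Lambda_d(x)$ over $B_x$ and its complement yields
\[
e^{-\Lambda_n(x)}\le e^{5d}e^{-\Lambda_d(x)}\le e^{5d}\mu(B_x)+e^{5d}K^{-\eta d/2}e^{-\Lambda_n(x)}=e^{5d}\mu(B_x)+e^{-d}e^{-\Lambda_n(x)} .
\]
Hence $e^{-\Lambda_n(x)}\le2e^{5d}\mu(B_x)$, and \eqref{eq:growth} holds with $\pi=\mu$. By Lemma~\ref{lem:loc}, $\mu_0$ is $\rho$-localized with $\rho$ depending only on $\gamma$. Proposition~\ref{prop:path} gives $g(\mu_0)\le e^{-\omega d}$. Substituting in \eqref{eq:split} and adjusting $\omega$ and $d_0$ completes the proof.
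\end{proof}

\section{Efficiency of the random encoder in latent generative models}\label{sec:lgm}
In this section, we translate Theorem~\ref{thm:main} into the two usual losses for training a decoder.

First suppose that $\mu$ has finite support, as it does for digital images. Let $\mathrm{NLL}_T(t)$ be the smallest expected negative log-likelihood of $X$ that a probabilistic decoder can achieve from $\sqrt t\,T(X)+Z$. This is the optimal value of the reconstruction term in a variational autoencoder with mean $T$ and variance $1/t$.

\begin{corollary}[Log-likelihood loss]\label{cor:nll}
Let $\gamma<1$, and let $\lambda,\omega,d,k$ be as in Theorem~\ref{thm:main}. If $T:\M\to\R^k$ is $\alpha$-Lipschitz, then for all $t>0$,
\[
\mathrm{NLL}_A(\lambda\alpha^2t)\le\mathrm{NLL}_T(t)+e^{-\omega d}.
\]
If $T$ is weakly $\alpha$-bi-Lipschitz on $\M^2$, the same holds with the additional term $\frac12\lambda t(\alpha^2-1)$.
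\end{corollary}

\begin{proof}
The optimal decoder is the posterior, so $\mathrm{NLL}_T(t)$ is the entropy of $X$ minus $I_T(t)$, and likewise for $A$. Apply Theorem~\ref{thm:main} to $T/\alpha$ at $\alpha^2t$.
\end{proof}

For the quadratic loss, we use both sides of the geometry-preserving condition. The next result does not require $A$ to be injective on $\M$.

\begin{theorem}[Quadratic loss]\label{thm:rec}
Let $0<\gamma<1$ and $\alpha\ge1$. There exist $C,\omega,d_0>0$, depending only on $\gamma$ and $\alpha$, such that the following holds. If $d\ge d_0$, $k\le\gamma d$, and $T:\M\to\R^k$ is $\alpha$-geometry-preserving, then for every $\mu\in\mathbb P(\M)$ and every $t>0$,
\[
L_A(t)\le C\,L_T\Bigl(\frac t{2e\alpha^2}\Bigr)+\frac{e^{-\omega d}}t .
\]
\end{theorem}

\begin{proof}
Rescale so that $t=d$, and let $\pi$ be the counting measure on a maximal $1$-separated subset of $\M$. The images of its points under $T$ are $\alpha^{-1}$-separated. Comparing volumes in $\R^k$ gives $\pi\{x':\|x-x'\|\le2^j\}\le(3\alpha^22^j)^k$ for $x\in\M$ and $j\ge0$. Summing over dyadic shells,
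\[
\int\bigl(1+\|x-x'\|^2\bigr)^{-(k+2)/2}d\pi(x')\le(3\alpha^2)^k\bigl(1+\tfrac43\,2^k\bigr)\le(18\alpha^2)^d .
\]
Since $\pi(B_x)\ge1$, Lemma~\ref{lem:loc} shows that $\mu$ is $\rho$-localized, with $\rho$ depending only on $\gamma$ and $\alpha$.

At $(a,b,c,s)=(0,0,1,0)$ we have $\E R=2L_A(d)$ and $\E[RQ]=4I_A'(d)$. In the original units, \eqref{eq:R} therefore reads
\begin{equation}\label{eq:LA}
tL_A(t)\le C\,tI_A'(t)+e^{-\omega d}.
\end{equation}

The information in a linear Gaussian observation $BX+Z$ is a concave function of $B^\top B$ \cite{rpd}. Since $\E A^\top A=I$, we get $I_A(t)\le I_{\mathrm{id}}(t)$. Next, $X$ is a $1$-Lipschitz function of $\alpha T(X)$. After padding with zeros and applying Kirszbraun's extension theorem, the entropic Kneser--Poulsen theorem \cite{al} gives $I_{\mathrm{id}}(t)\le I_T(\alpha^2t)$.

In the other direction, put $t_1=t/(2e\alpha^2)$. Theorem~\ref{thm:main}, applied to $T/\alpha$ with $\lambda=e$, gives $I_A(t/2)\ge I_T(t_1)-e^{-\omega d}$. By concavity of $I_A$ and $I_T$,
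\[
\tfrac t2I_A'(t)\le I_A(t)-I_A(t/2)\le I_T(\alpha^2t)-I_T(t_1)+e^{-\omega d}\le\alpha^2t\,I_T'(t_1)+e^{-\omega d}.
\]
Finally, for a posterior sample given $\sqrt{t_1}\,T(X)+Z$, we have $I_T'(t_1)=\frac14\E R_T\le\frac{\alpha^2}4\E R=\frac{\alpha^2}2L_T(t_1)$. Substituting in \eqref{eq:LA} and adjusting the constants completes the proof.
\end{proof}

If the latent diffusion samples the noisy code exactly and the least-squares decoder is applied, then $L_A(t)$ also bounds the expected squared $2$-Wasserstein distance between the generated distribution and $\mu$.

\section{Conclusion}\label{sec:conclusion}
We determined the largest advantage in information that a non-expansive encoder can have over a random projection. For latent dimensions in ratio $\gamma<1$, it is the factor $\kappa(\gamma)$ in noise variance. Nearly isometric encoders approach this factor, and no data distribution allows more.

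The results have some limits. They concern optimal decoders, so they leave room for trained encoders to make decoding cheaper, as observed in \cite{gpe}, or to favor particular features. The random encoder is non-expansive only in mean square, and its performance is averaged over the matrix. Encoders whose distance bound holds only on most pairs are not covered. Finally, we have not optimized $d_0$, and the best constant for a fixed small dimension remains open.

\appendix
\section{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Fix $n\ge d$ and enumerate the $k$-element subsets of $\{1,\dots,n\}$ as $S_1,\dots,S_m$, where $m=\binom nk$. Let $J$ be uniform on $\{1,\dots,m\}$. Independently, let $\xi$ be a standard Gaussian vector in $\R^k$ conditioned on $\|\xi\|\le r$. Write $\xi_S\in\R^n$ for $\xi$ placed on the coordinates $S$. For $M>4r$, define
\[
X=(\xi_{S_J},\,MJ)\in\R^{n+1},\qquad T(X)=\xi+(M-2r)J\,e_1 .
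\]
The support $\M$ consists of $m$ discs, and $T$ is an isometry on each. For points in discs whose indices differ by $j\ge1$,
\[
(M-4r)j\le\|T(x)-T(x')\|\le Mj\le\|x-x'\|\le(M+2r)j .
\]
Thus $T$ is $1$-Lipschitz, and it is $\alpha$-geometry-preserving when $M/r$ is large. The image discs are disjoint, so
\begin{equation}\label{eq:lowT}
I_T(t)\ge h\bigl(\sqrt t\,T(X)\bigr)-h(Z)=\log m+\frac k2\log t-\epsilon_r,
\end{equation}
where $\epsilon_r=h(Z)-h(\xi)\to0$ as $r\to\infty$.

Let $B$ be as in the statement, and let $B_0$ consist of its first $n$ columns. Each of the first $n$ coordinate directions is parallel to a difference of two points of $\M$, so $\E\tr B_0^\top B_0\le n$. Put $P=t^{-1}I_n+\lambda B_0^\top B_0$, and let $P_S$ be its principal submatrix on $S$. Since $\xi$ has covariance at most $I$, conditioning on $J$ and using the Gaussian bound on entropy gives
\begin{equation}\label{eq:upB}
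I_B(\lambda t)\le\log m+\frac k2\log t+\frac12\E\log\det P_{S_J}.
\end{equation}
The average of $\det P_{S_J}$ over $J$ is $\sigma_k/m$, where $\sigma_k$ is the $k$th elementary symmetric polynomial of the eigenvalues of $P$. The function $\log\sigma_k$ is symmetric, increasing and concave on the positive orthant \cite{ml}. The matrix $B_0^\top B_0$ has at most $d$ nonzero eigenvalues, with expected sum at most $n$. Jensen's inequality therefore gives
\[
\E\log\det P_{S_J}\le\log\Bigl[\frac1m\,\sigma_k\Bigl(\underbrace{\tfrac1t+\tfrac{\lambda n}d,\dots,\tfrac1t+\tfrac{\lambda n}d}_{d},\underbrace{\tfrac1t,\dots,\tfrac1t}_{n-d}\Bigr)\Bigr].
\]
The right side does not depend on $B$. As $t\to\infty$, it tends to $\log[\binom dk(\lambda n/d)^k/\binom nk]$. As $n\to\infty$, this in turn tends to
\[
k\log\lambda+\sum_{j=0}^{k-1}\log(1-j/d)=-k\Bigl(\log\frac{\kappa(\gamma)}\lambda+o(1)\Bigr),
\]
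where $o(1)\to0$ as $d\to\infty$. For large $d$, we choose $r$, $M$, $n$ and then $t$ large, and subtract \eqref{eq:upB} from \eqref{eq:lowT}. This completes the proof.
\end{proof}

\end{document}
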